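# Sharp efficiency bounds for exactly distribution-free receiver operating characteristic curves in parametric index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver operating characteristic (ROC) curve for multivariate data requires a fitted score. We call the curve exact if the true error rates at its cut-offs have the same finite sample law as for a score fixed in advance. Data splitting achieves this by withholding the validation sample from the fit. We determine how much of that sample can be recovered. In smooth parametric index models with known marker distribution and link, we find the local asymptotic minimax regret in weighted area under the curve, over all procedures which are exact given the training sample. A log-determinant replaces the trace in the classical information bound. Refitting the score band by band attains the bound, at all interior parameter values simultaneously if a positive fraction of the data is used for training, and locally otherwise.

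*AMS subject classifications:* primary 62G15; secondary 62C20, 62H30.

*Keywords:* Data splitting; Local asymptotic minimax risk; ROC curve; Statistically equivalent blocks; Youden index.

## 1. Introduction

A ROC curve compares the markers $X\in\mathbb R^d$ of controls ($D=0$) and cases ($D=1$) through a real-valued score $S(X)$. Suppose that $S$ is fixed in advance and has continuous distribution functions $F_0,F_1$ in the two populations. Then the variables $F_{D_i}(S(X_i))$ are independent and uniform. This fact gives exact confidence limits for the sensitivity and specificity at the observed cut-offs (Wilks, 1941). It also gives the null distributions of the area under the curve (AUC) and of the Youden index.

For $d>1$ the score has to be fitted. Duong (2016) used a kernel estimator of the survival function of the controls, and compared it with the linear combination of Su and Liu (1993). His theory assumes that the score is evaluated away from the sample which produced it (his condition (A6)), whereas his algorithm evaluates it on that sample. Such re-use is known to bias the curve of a fitted linear score (Copas & Corbett, 2002). Yet the unsmoothed survival score, with suitable tie breaking, keeps the univariate sampling law exactly, as we see in Section 2. So exactness does not force data to be withheld. This raises the question of how accurate an exact score can be when it must learn from both populations.

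Two kinds of exact construction are well known. Data splitting underlies the error guarantees of Vovk (2012) and Tong, Feng, and Li (2018), and the ROC tests of Clémençon, Limnios, and Vayatis (2023). The statistically equivalent blocks of Tukey (1947) use every observation, and Fraser (1951, 1953) allowed each cut to depend on earlier ones. Fraser and Guttman (1956) gave an analytic condition for a tolerance region to be distribution-free, and Li and Liu (2008) gave asymptotic guarantees for blocks shaped by a fitted depth. We know of no earlier efficiency bound which covers all exact procedures.

We obtain such a bound for smooth parametric index models with known marker distribution and link. Suppose that a fraction $\kappa<1$ of the $n$ observations is reserved for training, and that cut-offs are weighted by a bounded continuous function $v$. Let $\mathcal I$ be the Fisher information, and let $\mathcal I_\lambda$ be the part carried by subjects whose true score has weight above $\lambda$. Among procedures which are exact given the training sample, the local asymptotic minimax value of $n$ times the regret is

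$$
\frac1{2(1-\kappa)}\int_0^\infty\log\frac{\det\mathcal I}{\det\{\mathcal I-(1-\kappa)\mathcal I_\lambda\}}\,d\lambda .
$$

The lower bound assumes no sequential structure, stability or parametric form for the fitted score.

Section 2 defines exactness and gives a finite sample information inequality. Section 3 contains the sharp bound and a procedure which attains it. Section 4 evaluates the bound for normal populations, and Section 5 is a discussion. The proofs are in the Appendix.

## 2. Exact receiver operating characteristic curves

Let $(X_i,D_i)$, $i=1,\dots,n$, be a random sample. The first $m\ge0$ observations form the training sample and the other $N=n-m$ form the validation sample. Fix a distribution $\mu$ on $\mathbb R^d$ with a density.

A *procedure* is a measurable, possibly randomised, function of all $n$ observations. It returns a score $\hat S:\mathbb R^d\to\mathbb R$ with $\mu$-null level sets, and a cut-off $T_i$ for each $i>m$. Usually $T_i=\hat S(X_i)$, but leave-one-out values or any other statistics are allowed. For a new subject $(X,D)$, with the data held fixed, put

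$$
\hat F_k(s)=\mathbb P(\hat S(X)\le s\mid D=k),\qquad U_i=\hat F_{D_i}(T_i).
$$

**Definition.** A procedure is *exact* if the following holds for every law of $(X,D)$ whose $X$-marginal is absolutely continuous with respect to $\mu$. Given the training sample and all the labels, the ordered $U_i$ of the controls and the ordered $U_i$ of the cases are distributed as the order statistics of two independent uniform samples.

Data splitting is exact. So, with $m=0$, is the survival score with ties broken by the first coordinate,

$$
\hat S(x)=-\#\{i:D_i=0,\ X_i>x\}+\sigma(x_1),\qquad \sigma(s)=1/(1+e^{-s}).
$$

Indeed, this is an instance of the construction of Fraser (1951). Let $\hat S_j$ be computed from the $j$ highest scoring controls, and let $y$ maximise $\hat S_j$ among the other controls. Since $\hat S_j$ is strictly increasing, none of these controls exceeds a point of $\{\hat S_j\ge\hat S_j(y)\}$. Hence $\hat S=\hat S_j$ on this set, while $\hat S\le\hat S_j$ everywhere. The next block is therefore cut by a function of the earlier cut points. Its share of the remaining control probability is, conditionally, the minimum of as many independent uniform variables as there are controls left. The case markers are independent of $\hat S$ given the labels, so exactness follows.

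To measure accuracy we need a model. Exactness is still required outside it.

**(A1)** $X\sim\mu$ and $\mathbb P_\theta(D=1\mid X=x)=\sigma(S_\theta(x))$, $\theta\in\Theta$, with $S_\theta(x)$ jointly measurable. The density $g$ of $S_\theta(X)$ does not depend on $\theta$. It is positive and continuously differentiable on an open interval $\mathcal J$, and zero elsewhere.

The log-odds $S_\theta$ is the optimal score (McIntosh & Pepe, 2002). Under (A1), $\theta$ determines how subjects should be ordered, while the optimal curve and the prevalences $\rho_k=\mathbb P(D=k)$ stay fixed. Any family of continuously distributed indices can be given a common density by increasing transformations. Our lower bounds therefore also apply to larger models in which the link and $\mu$ are unknown.

Let $G$ be the distribution function of $g$. Applying $s\mapsto G^{-1}(\mu(\hat S\le s))$ to $\hat S$ and to the $T_i$ changes neither the ROC curve nor the $U_i$, and does not involve $\theta$. We always use this scale, on which $\hat S$ has density $g$ under $\mu$. Define

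$$
\Delta(s)=\int\{\sigma(S_\theta)-\sigma(s)\}\big(1\{\hat S\le s\}-1\{S_\theta\le s\}\big)\,d\mu\ \ge0,\qquad
L_v=\int_{\mathcal J}v(s)\Delta(s)\,ds. \tag{1}
$$

Then $\Delta(s)/(\rho_0\rho_1)$ is the shortfall in the Youden index $\hat F_0(s)-\hat F_1(s)$, relative to the best rule which declares the same proportion of subjects positive. We call $L_v$ the *regret*. Since $\int(\hat F_0-\hat F_1)g=\mathrm{AUC}-\frac12$, the weight $v=g/(\rho_0\rho_1)$ gives the loss in AUC. The weight $v=1$ gives the excess logarithmic loss, in the mixture representation of Schervish (1989).

The first result places no restriction on the family $\{S_\theta\}$ beyond (A1).

**Theorem 1.** *Suppose that (A1) holds, that $\mathcal J$ is bounded, and that $1/g$ and $g'$ are bounded on $\mathcal J$. Give $\theta$ any prior, and let $\mathrm{MI}$ be the mutual information between $\theta$ and the validation sample, given the training sample. For $N\ge2$, every exact procedure satisfies*

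$$
N\,\mathbb E L_1\ge\frac{\mathrm{MI}-\varepsilon_N}{1+\varepsilon_N},\qquad \varepsilon_N=CN^{-1/4}(\log N)^{1/2},
$$

*where $C$ depends only on $g$.*

An exact procedure sees all the data before choosing its score. Even so, it pays the cumulative learning cost familiar from universal coding (Rissanen, 1984; Clarke & Barron, 1990). For parametric families we use a further condition.

**(A2)** $\Theta$ is a closed ball in $\mathbb R^p$. The map $\theta\mapsto S_\theta$ into $L^2(\mu)$ is injective and continuously differentiable, with derivative $\dot S_\theta$. The Fisher information $\mathcal I_\theta=\mathcal I_\theta[1]$ is non-singular, where

$$
\mathcal I_\theta[w]=\int w(S_\theta)\,\sigma'(S_\theta)\,\dot S_\theta\dot S_\theta^T\,d\mu .
$$

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold and $m=0$. As $n\to\infty$, every sequence of exact procedures satisfies the following.*

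*(i) Under (A2), $\sup_\theta\mathbb E_\theta L_1\ge\{1+o(1)\}\,p\log n/(2n)$.*

*(ii) If $\Theta$ indexes a fixed finite set of scores which are distinct in $L^2(\mu)$, then $\sup_\theta\mathbb E_\theta L_1\ge\{1+o(1)\}\log|\Theta|/n$.*

The same bounds, multiplied by $\inf g/(\rho_0\rho_1)$, hold for the loss in AUC. Without exactness, least squares has regret $O(1/n)$ in (i) and exponentially small regret in (ii), by Lemma 3 and its proof. In these models exactness therefore changes the rate of convergence, even for the choice between two markers.

## 3. The efficiency bound and banded refitting

We now return to a general density $g$, and add a last condition.

**(A3)** The weight $v:\mathcal J\to[0,\infty)$ is bounded and continuous, and $m/n\to\kappa\in[0,1)$.

Define

$$
\Gamma_\kappa(\theta)=\frac1{2(1-\kappa)}\int_0^\infty\log\frac{\det\mathcal I_\theta}{\det\{\mathcal I_\theta-(1-\kappa)\mathcal I_\theta[1\{v>\lambda\}]\}}\,d\lambda, \tag{2}
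$$

which may be infinite when $\kappa=0$. The next theorem is our main result.

**Theorem 2.** *Suppose that (A1)–(A3) hold and that $\theta$ is interior to $\Theta$. Every sequence of exact procedures satisfies*

$$
\lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le M}\ n\,\mathbb E_{\theta+t/\sqrt n}L_v\ \ge\ \Gamma_\kappa(\theta).
$$

The proof flattens both population densities over a set of score levels, so that observations at those levels carry no local information about $\theta$. The procedure must remain exact for the flattened populations. This forces its regret at those levels to be at least the information which they add to all the others. Integrating over the sets $\{v>\lambda\}$ gives (2).

For comparison, an estimator $\hat\theta$ which is efficient in mean square and uses all $n$ observations gives a score $S_{\hat\theta}$ with limiting scaled regret

$$
\Gamma_{\rm eff}=\tfrac12\operatorname{tr}(\mathcal I_\theta^{-1}\mathcal I_\theta[v]),
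$$

by Lemma 4. Data splitting gives $\Gamma_{\rm eff}/\kappa$. For $0<x\le1$ and $0<\kappa<1$ we have $x<-\log\{1-(1-\kappa)x\}/(1-\kappa)<x/\kappa$. Applied to the eigenvalues of $\mathcal I_\theta^{-1}\mathcal I_\theta[1\{v>\lambda\}]$, this gives

$$
\Gamma_{\rm eff}<\Gamma_\kappa<\Gamma_{\rm eff}/\kappa\qquad\text{if }\Gamma_{\rm eff}>0\text{ and }0<\kappa<1. \tag{3}
$$

The ratio $\Gamma_\kappa/\Gamma_{\rm eff}$ tends to one as the support of $v$ shrinks to a point, because these eigenvalues then tend to zero. So the cost of exactness comes from asking for accuracy along a range of cut-offs.

The bound is attained by the following algorithm, which we call *banded refitting*.

1. Choose a pilot value $\theta^*$, using the training sample only.
2. Divide $\mathcal J$ into $B$ intervals of equal probability under $g$. Number them $E_1,\dots,E_B$ so that $v_j=\sup_{E_j}v$ is non-decreasing. The $j$th band is $C_j=\{x:S_{\theta^*}(x)\in E_j\}$.
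3. For $j=1,\dots,B$, compute $\hat\theta_j\in\Theta$ from the training sample and the validation observations in $C_1,\dots,C_{j-1}$.
4. Order points in different bands by $S_{\theta^*}$, and points within $C_j$ by $S_{\hat\theta_j}$. Let $\hat S$ represent this order, and put $T_i=\hat S(X_i)$.

Evaluating observations before learning from them is the principle of prequential analysis and progressive validation (Dawid, 1984; Blum, Kalai, & Langford, 1999). Taking them in bands, in the manner of Tukey's blocks, produces a single score whose whole curve is exact.

**Theorem 3.** *Under (A1), banded refitting is exact for any choice of the estimators in steps 1 and 3.*

**Theorem 4.** *Suppose that (A1)–(A3) hold.*

*(i) If $\kappa>0$, there is one sequence of banded refitting procedures such that $\limsup_n n\,\mathbb E_{\theta_n}L_v\le\Gamma_\kappa(\theta)$ whenever $\theta_n$ converges to an interior point $\theta$.*

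*(ii) If $\kappa=0$, then for each interior $\theta$ there is a sequence with pilot value $\theta^*=\theta$ such that, for every $M$,*

$$
\limsup_{n\to\infty}\ \sup_{|t|\le M}\ n\,\mathbb E_{\theta+t/\sqrt n}L_v\le\Gamma_0(\theta).
$$

Theorems 2–4 identify $\Gamma_\kappa$ as the local asymptotic minimax regret of exact procedures. Under the conditions in (3), no exact procedure is fully efficient, and data splitting can be strictly improved without altering its guarantee.

## 4. Numerical results

Consider the equally prevalent populations $N(\mp\frac\delta2e_1,\mathbf I_d)$, $d\ge2$, and let $\mu$ be their mixture. We fit a linear combination $a_\theta^Tx$, where $a_\theta=(\sqrt{1-|\theta|^2},\theta)$ and $\theta$ ranges over a small ball around the origin of $\mathbb R^{d-1}$. Let $G_b$ be the distribution function of $\frac12N(-b,1)+\frac12N(b,1)$. Then (A1) holds for

$$
S_\theta(x)=\delta\,G_{\delta/2}^{-1}\big(G_b(a_\theta^Tx)\big),\qquad b=\tfrac\delta2\sqrt{1-|\theta|^2}.
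$$

Since $|G_{\delta/2}^{-1}G_b(z)-z|\le\delta/2$, the derivative in $\theta$ is bounded by $Ce^{C|x|}$. At the origin it equals $\delta(x_2,\dots,x_d)$. So (A2) holds too.

At $x_1=z$, the AUC weight is proportional to $\phi(z)\cosh(\delta z/2)$, which decreases in $|z|$ when $\delta\le2$. The bands are then visited from the two tails inwards. The information has density proportional to $\phi(z)/\cosh(\delta z/2)$ times the identity matrix. Integration by parts in (2) gives, for $0<\delta\le2$ and every $d\ge2$,

$$
\frac{\Gamma_\kappa}{\Gamma_{\rm eff}}=4\sqrt\pi\int_0^\infty\frac{\phi(z)^2\,dz}{\kappa+(1-\kappa)\beta(z)},\qquad
\beta(z)=\frac{\int_z^\infty\phi(y)/\cosh(\delta y/2)\,dy}{\int_0^\infty\phi(y)/\cosh(\delta y/2)\,dy}.
$$

The table gives this ratio by numerical quadrature. The separation $\delta=2\sqrt2/3$ is that of Pair #1 in Duong (2016).

| Training fraction $\kappa$ | 0 | 0.1 | 0.2 | 0.5 |
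|---|---|---|---|---|
| Data splitting | – | 10 | 5 | 2 |
| Best exact procedure, $\delta\to0$ | 2.46 | 1.86 | 1.63 | 1.28 |
| Best exact procedure, $\delta=2\sqrt2/3$ | 2.99 | 2.01 | 1.72 | 1.30 |

For this pair, banded refitting can validate on 90% of the data with almost the same limiting AUC regret as a split which validates on 50%.

## 5. Discussion

In the index models considered, exact distribution-freeness has a cost in accuracy which can be computed, and a simple sequential construction incurs no more than that cost. The lower bounds concern exact laws, and say nothing about methods which are only asymptotically valid. For $m>0$ they use exactness conditional on the training sample, which is the guarantee that data splitting provides.

Two questions remain open. The estimators in Theorem 4 use the known $\mu$ and link, although Theorem 3 does not depend on this, and we have not treated adaptation when these are unknown. We also do not know whether the rate $\log n/n$ in Corollary 1 is attained with no training sample.

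## Appendix

Throughout, $\|\cdot\|$ is the norm of $L^2(\mu)$, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $c,C$ are positive constants which may change between occurrences.

### A.1. Proofs for Section 2

Put $\sigma_1=\sigma$ and $\sigma_0=1-\sigma$, so that $(\log\sigma_k)'=k-\sigma$. Let $F_k$ be the distribution function with density $\sigma_kg/\rho_k$. Both $F_k$ and $\hat F_k$ are continuous and strictly increasing on $\mathcal J$. From (1) and Fubini's theorem,

$$
\hat F_1=F_1+\Delta/\rho_1,\qquad \hat F_0=F_0-\Delta/\rho_0, \tag{A.1}
$$

$$
L_v=\int b_v(S_\theta,\hat S)\,d\mu,\qquad b_v(y,z)=\int_y^zv(s)\{\sigma(s)-\sigma(y)\}\,ds. \tag{A.2}
$$

Lemmas 1 and 2 concern an exact procedure under (A1), and a pair $(\chi,v)$ of one of two kinds:

(a) $v$ is as in (A3), and $\chi:\mathcal J\to[0,1]$ is continuously differentiable with compact support in $\{v>0\}$;

(b) $\chi=v=1$, and $g$ is as in Theorem 1.

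Define bounded functions $\Lambda_0,\Lambda_1$ by

$$
\Lambda_k'=\chi\cdot(k-\sigma),\qquad\int\tilde\sigma_k\,g=\rho_k,\qquad\text{where }\tilde\sigma_k=\sigma_ke^{-\Lambda_k}.
$$

Then $\Lambda_1$ and $\tilde\sigma_1$ are non-decreasing, while $\Lambda_0$ and $\tilde\sigma_0$ are non-increasing. The *flattened law* of $(X,D)$ has density $\tilde\sigma_k(S_\theta(x))$ with respect to the product of $\mu$ and counting measure.

Let $p_\theta$ be the density of the whole sample under the model. Let $q_\theta$ be its density when the validation sample follows the flattened law instead. For a prior $\Pi$, write $\bar p,\bar q$ for the two mixtures and $\Pi_p,\Pi_q$ for the two posteriors. Expectations are under the model unless stated otherwise. Finally, put

$$
\psi_k=\Lambda_k\circ F_k^{-1},\qquad c_k=\psi_k-\Lambda_k\circ\hat F_k^{-1}.
$$

By (A.1), $c_k\ge0$. Integration by parts gives

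$$
\sum_k\rho_k\int_0^1c_k=\sum_k\rho_k\int\Lambda_k'\,(\hat F_k-F_k)=L_\chi. \tag{A.3}
$$

**Lemma 1.** *For every prior, $\ \mathbb E\sum_{i>m}c_{D_i}(U_i)\ge\mathbb E\,\mathrm{KL}(\Pi_p\,\|\,\Pi_q)$.*

**Proof.** Let $\mathcal E=\exp\sum_{i>m}\Lambda_{D_i}(T_i)$. This statistic does not depend on $\theta$. We first show that its mean is at most one under every $q_\theta$.

Let $\tilde F_k$ and $\tilde F_k^*$ be the distribution functions of $S_\theta$ and $\hat S$ in population $k$ of the flattened law. The two scores have the same law under $\mu$, so

$$
\rho_k\{\tilde F^*_k(s)-\tilde F_k(s)\}=\int\{\tilde\sigma_k(S_\theta)-\tilde\sigma_k(s)\}\big(1\{\hat S\le s\}-1\{S_\theta\le s\}\big)\,d\mu.
$$

This is non-negative for $k=1$ and non-positive for $k=0$. With $\tilde U_i=\tilde F^*_{D_i}(T_i)$, it follows in both cases that

$$
\Lambda_{D_i}(T_i)\le\Lambda_{D_i}\big(\tilde F_{D_i}^{-1}(\tilde U_i)\big).
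$$

The procedure is exact for the flattened law, which has the same null sets as the model, and $\int e^{\Lambda_k}d\tilde F_k=1$. Hence the conditional mean of $\mathcal E$ under $q_\theta$, given the training sample and labels, is at most one.

Averaging over $\theta$ and applying Jensen's inequality gives $\mathbb E\log(\mathcal E\bar q/\bar p)\le0$. This step is the usual bound on the growth of an e-value (Grünwald, de Heide, & Koolen, 2024). Therefore

$$
\mathbb E\log\frac{p_\theta}{q_\theta}-\mathbb E\log\mathcal E\ \ge\ \mathbb E\log\frac{p_\theta\,\bar q}{q_\theta\,\bar p}=\mathbb E\,\mathrm{KL}(\Pi_p\,\|\,\Pi_q).
$$

Now $\log(p_\theta/q_\theta)=\sum_{i>m}\Lambda_{D_i}(S_\theta(X_i))$. By exactness under the model, this has the same mean as $\sum_{i>m}\psi_{D_i}(U_i)$. Since $T_i=\hat F_{D_i}^{-1}(U_i)$, the left side equals $\mathbb E\sum_{i>m}c_{D_i}(U_i)$. □

The functions $c_k$ depend on the same data as the $U_i$, so the sum in Lemma 1 cannot simply be replaced by an integral. The next lemma controls the difference.

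**Lemma 2.** *Let $\varepsilon_N=CN^{-1/4}(\log N)^{1/2}$, with $C$ depending only on $g,\chi,v$. For $N\ge2$ and every $\theta$,*

$$
\mathbb E_\theta\sum_{i>m}c_{D_i}(U_i)\le N\,\mathbb E_\theta L_\chi+\varepsilon_N(1+N\,\mathbb E_\theta L_v).
$$

**Proof.** We first show that the total variation of $c_k$ satisfies

$$
\mathrm{TV}(c_k)\le CL_v^{1/2}. \tag{A.4}
$$

As $\mathrm{TV}(c_k)\le2\,\mathrm{TV}(\Lambda_k)$, we may assume that $L_v$ is smaller than any fixed constant.

In case (a), choose $\eta\in(0,1)$ so that the closed $2\eta$-neighbourhood of $\operatorname{supp}\chi$ lies in $\{v>0\}$, and let $K$ be the closed $\eta$-neighbourhood. In case (b), take $K=\mathcal J$ and $\eta=1$.

Let $z\in K$, $y\in\mathcal J$ and $a=|\sigma(z)-\sigma(y)|$. Since $\sigma'\le1/4$, we have $|z-y|\ge4a$. At points $s$ between $y$ and $z$ which are within $\eta a$ of $z$, we have $v(s)\ge c$ and $|\sigma(s)-\sigma(y)|\ge a/2$. Thus $b_v(y,z)\ge ca^2$.

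By (A.1), $\Delta$ is absolutely continuous, with

$$
\Delta'(s)=g(s)\big\{\mathbb E_\mu[\sigma(S_\theta)\mid\hat S=s]-\sigma(s)\big\}.
$$

The Cauchy–Schwarz inequality and (A.2) now give

$$
\int_K|\Delta'|\le\int_{\{\hat S\in K\}}|\sigma(S_\theta)-\sigma(\hat S)|\,d\mu\le CL_v^{1/2},\qquad\int_K\Delta\le CL_v. \tag{A.5}
$$

The function $\psi_k'$ is bounded and Lipschitz. So the derivative of $c_k\circ\hat F_k=\psi_k\circ\hat F_k-\psi_k\circ F_k$ is at most $C(|\Delta'|+\Delta)$ in modulus on $K$. This proves (A.4) in case (b).

In case (a), $K$ is a finite union of non-degenerate intervals, so (A.5) gives $\sup_K\Delta\le CL_v^{1/2}$. For small $L_v$ it follows that $\hat F_k(z-\eta)<F_k(z)<\hat F_k(z+\eta)$ for all $z\in\operatorname{supp}\chi$. Hence, for $s\notin K$, neither $F_k(s)$ nor $\hat F_k(s)$ lies in the support of $\psi_k'$. The derivative of $c_k\circ\hat F_k$ thus vanishes off $K$, and (A.4) follows again.

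Next divide $[0,1]$ into $r=\lceil\sqrt N\rceil$ equal cells. Let $R$ be the supremum of

$$
\big|\#\{i>m:D_i=k,\ U_i\in I\}-N\rho_k|I|\big|
$$

over $k$ and over intervals $I$ contained in one cell. By exactness, these counts have the law they would have for independent uniform $U_i$. Apply Bernstein's inequality and a union bound to intervals with end points in $N^{-1}\mathbb Z$. This shows that $R\le CN^{1/4}(\log N)^{1/2}$ outside an event of probability at most $N^{-2}$.

On each cell, integrate by parts from a point at which $c_k$ does not exceed its mean over the cell. Summing over cells gives the deterministic inequality

$$
\sum_{i>m:\,D_i=k}c_k(U_i)\le(N\rho_k+rR)\int_0^1c_k+R\,\mathrm{TV}(c_k).
$$

Now use (A.3), (A.4), $L_\chi\le CL_v$ and $(NL_v)^{1/2}\le1+NL_v$. The $c_k$ are bounded, so the exceptional event contributes at most $C/N$ to the expectation. □

**Proof of Theorem 1.** In case (b), $\tilde\sigma_k=\rho_k$. So $\Pi_q$ is the posterior given the training sample, and $\mathbb E\,\mathrm{KL}(\Pi_p\|\Pi_q)=\mathrm{MI}$. Combine Lemmas 1 and 2. □

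We use the following consequence of (A2). Let $\theta_n,\theta_n'\to\theta$, $r_n\to0$ and $(\theta_n'-\theta_n)/r_n\to t$. If $f$ has a bounded continuous derivative on $\mathcal J$, then

$$
\{f(S_{\theta_n'})-f(S_{\theta_n})\}/r_n\to f'(S_\theta)\,t^T\dot S_\theta\quad\text{in }L^2(\mu). \tag{A.6}
$$

**Lemma 3.** *Assume (A1)–(A2). Let $\theta^*$ minimise $\sum_{i\le m}\{D_i-\sigma(S_{\theta'}(X_i))\}^2$ over $\theta'\in\Theta\cap m^{-1/2}\mathbb Z^p$. Then $\sup_\theta\mathbb E_\theta|\sqrt m(\theta^*-\theta)|^4\le C$ for all large $m$.*

**Proof.** By (A.6), injectivity, non-singularity and compactness,

$$
c|\theta'-\theta|\le\|\sigma(S_{\theta'})-\sigma(S_\theta)\|\le C|\theta'-\theta|.
$$

Compare a lattice point $\theta'$, at distance $r\ge Cm^{-1/2}$ from $\theta$, with the lattice point nearest to $\theta$. For one observation, the difference of their squared errors is bounded, with mean at least $cr^2$ and variance at most $Cr^2$. Bernstein's inequality gives $\mathbb P_\theta(\theta^*=\theta')\le e^{-cmr^2}$. Summing over the lattice proves the claim. □

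**Proof of Corollary 1.** Take the uniform prior. In (i), apply Lemma 3 to all $n$ observations. The Gaussian maximum entropy bound then shows that the conditional differential entropy of $\theta$ is at most $-\frac p2\log n+C$. So $\mathrm{MI}\ge\frac p2\log n-C$. In (ii), the same Bernstein bound shows that least squares identifies $\theta$ with exponentially small error probability. Fano's inequality gives $\mathrm{MI}\to\log|\Theta|$. Both claims now follow from Theorem 1. □

### A.2. Proofs for Section 3

**Lemma 4.** *Let $w$ be bounded and continuous on $\mathcal J$. Then $|b_w(y,z)|\le C(z-y)^2$. If $\mathcal J$-valued functions $Y_n$ and $Y_n'$ converge to $S_\theta$ in $\mu$-probability, and $\sqrt n(Y_n'-Y_n)\to V$ in $L^2(\mu)$, then*

$$
n\int b_w(Y_n,Y_n')\,d\mu\to\tfrac12\int w(S_\theta)\,\sigma'(S_\theta)\,V^2\,d\mu.
$$

**Proof.** The ratio $b_w(y,z)/(z-y)^2$ is bounded, and extends continuously to the diagonal with value $\frac12w(y)\sigma'(y)$. Also $n(Y_n'-Y_n)^2\to V^2$ in $L^1(\mu)$. □

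**Proof of Theorem 2.** We omit $\theta$ from $\mathcal I_\theta$. Let $\Pi$ be a finitely supported prior for the local parameter $t$, and let $\chi$ be as in case (a).

*Step 1: limits of the two posteriors.* One observation contributes

$$
\ell=\int_{S_\theta(X)}^{S_{\theta+t/\sqrt n}(X)}w(s)\{D-\sigma(s)\}\,ds
$$

to a log-likelihood ratio, with $w=1$ for the model and $w=1-\chi$ for the flattened law. Under $\mathbb P_\theta$, the conditional mean of $\ell$ given $X$ is $-b_w(S_\theta,S_{\theta+t/\sqrt n})$. So $n\,\mathbb E_\theta\ell\to-\frac12t^T\mathcal I[w]t$ by Lemma 4. By (A.6), $\sqrt n\,\ell$ converges in mean square to $w(S_\theta)\{D-\sigma(S_\theta)\}t^T\dot S_\theta$. The central limit theorem gives, jointly over the support of $\Pi$,

$$
\log\frac{p_{\theta+t/\sqrt n}}{p_\theta}\Rightarrow t^TZ-\tfrac12t^T\mathcal It,\qquad
\log\frac{q_{\theta+t/\sqrt n}}{q_\theta}\Rightarrow t^TZ'-\tfrac12t^T\mathcal Kt.
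$$

Here $(Z,Z')$ is centred normal, with $\operatorname{Var}Z=\mathcal I$ and

$$
\operatorname{Cov}(Z',Z)=\mathcal K=\mathcal I-(1-\kappa)\mathcal I[\chi],\qquad
\operatorname{Var}Z'=\kappa\mathcal I+(1-\kappa)\mathcal I[(1-\chi)^2].
$$

By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the same limits hold under the local parameter $t_0$, with the mean of $(Z,Z')$ shifted to $(\mathcal It_0,\mathcal Kt_0)$.

The divergence between the two posteriors is a continuous non-negative function of these finitely many log-likelihood ratios. So $\liminf_n\mathbb E\,\mathrm{KL}(\Pi_p\|\Pi_q)$ is at least the expected divergence in the normal limit, which we denote by $\mathcal D_\Pi(\chi)$.

*Step 2: sharp cut-offs.* For $\lambda>0$, let $\chi$ increase to the indicator of the open set $\{v>\lambda\}$. Then $\mathcal K$ and $\operatorname{Var}Z'$ both tend to

$$
\mathcal K_\lambda=\mathcal I-(1-\kappa)\mathcal I[1\{v>\lambda\}].
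$$

In this limit $Z'\sim N(\mathcal K_\lambda t,\mathcal K_\lambda)$ given $t$. So the second posterior is the true conditional law of $t$ given $Z'$. The first is the conditional law given $(Z,Z')$, because $Z$ is sufficient.

Let $\mathcal M_\Pi(A)$ be the mutual information between $t\sim\Pi$ and an observation from $N(At,A)$. The chain rule and Fatou's lemma give

$$
\liminf_\chi\mathcal D_\Pi(\chi)\ge\mathcal M_\Pi(\mathcal I)-\mathcal M_\Pi(\mathcal K_\lambda).
$$

*Step 3: summing over levels.* Fix $\gamma>0$. For each of the finitely many $j\ge1$ with $j\gamma<\sup v$, take $\chi_j$ as in case (a), supported in $\{v>j\gamma\}$. Then $\gamma\sum_j\chi_j\le v$. Adding the inequalities of Lemmas 1 and 2 for these $\chi_j$ gives

$$
\{1+o(1)\}\,N\,\mathbb EL_v\ge\gamma\sum_j\mathcal D_\Pi(\chi_j)-o(1).
$$

Let $n\to\infty$, and then apply Step 2 to each $\chi_j$. Since $N/n\to1-\kappa$, the left side of the inequality in Theorem 2 is at least

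$$
\frac{\gamma}{1-\kappa}\sum_j\{\mathcal M_\Pi(\mathcal I)-\mathcal M_\Pi(\mathcal K_{j\gamma})\} \tag{A.7}
$$

for every finitely supported $\Pi$.

Let $\Pi$ converge to $N(0,a\mathbf I_p)$, weakly and with its covariance matrix. Mutual information is lower semicontinuous under weak convergence of the joint law (Posner, 1975). Hence

$$
\liminf\mathcal M_\Pi(\mathcal I)\ge\tfrac12\log\det(\mathbf I_p+a\mathcal I).
$$

A normal input maximises the mutual information in a Gaussian channel among inputs with a given covariance. Hence

$$
\limsup\mathcal M_\Pi(\mathcal K_\lambda)\le\tfrac12\log\det(\mathbf I_p+a\mathcal K_\lambda).
$$

As $a\to\infty$, the difference of these bounds tends to $\frac12\log(\det\mathcal I/\det\mathcal K_\lambda)$, possibly infinite. This limit is non-negative and non-increasing in $\lambda$. So the sums (A.7) give the integral (2) as $\gamma\to0$. □

**Proof of Theorem 3.** Condition on the training sample and the labels, so that the bands are fixed. Condition further on the band containing each validation observation. These observations remain independent, each following its population law restricted to its band.

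Given also the observations in $C_1,\dots,C_{j-1}$, the score $S_{\hat\theta_j}$ is fixed and has a continuous distribution. For $X_i\in C_j$, let $V_i$ be the probability integral transform of $S_{\hat\theta_j}(X_i)$ under population $D_i$ restricted to $C_j$. These variables are conditionally independent and uniform. By induction on $j$, all the $V_i$ are independent and uniform, and independent of the band memberships.

For each population, divide $[0,1]$ into intervals whose lengths are the probabilities of the bands, arranged in order of $S_{\theta^*}$. Then $U_i$ lies in the interval belonging to its band, at relative position $V_i$. The band memberships are independent with exactly these probabilities. So the $U_i$ are independent and uniform. □

The next lemma shows that the errors at the band boundaries are negligible.

**Lemma 5.** *Assume (A1)–(A2). Let $O_j$ be the set on which $S_{\hat\theta_j}$ and $S_{\theta^*}$ lie in different intervals of the partition. The banded score, on the scale with density $g$, satisfies*

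$$
\|(\hat S-S_{\hat\theta_j})1_{C_j}\|\le2\,\|(S_{\hat\theta_j}-S_{\theta^*})1_{O_j}\|.
$$

**Proof.** Write $e=\|(S_{\hat\theta_j}-S_{\theta^*})1_{O_j}\|$, and let $\pi$ be the projection of $\mathbb R$ onto the closure of $E_j$. Put $Y=\pi(S_{\hat\theta_j})$ on $C_j$, and $Y=\pi(S_{\theta^*})$ elsewhere. Pointwise comparison gives

$$
\|(Y-S_{\hat\theta_j})1_{C_j}\|\le e,\qquad\|Y-\pi(S_{\hat\theta_j})\|\le e.
$$

Both $Y$ and $\pi(\hat S)$ are non-decreasing in the banded order, and $\pi(\hat S)$ has the same law as $\pi(S_{\hat\theta_j})$. A monotone coupling minimises the $L^2$ distance between two laws on the line, so $\|Y-\pi(\hat S)\|\le e$. Since $\pi(\hat S)=\hat S$ almost everywhere on $C_j$, the triangle inequality completes the proof. □

**Proof of Theorem 4.** In case (i), take the pilot of Lemma 3, put $\epsilon=0$, and let the true value $\theta_n$ tend to an interior point $\theta$. In case (ii), fix $M\ge1$, take $\theta^*=\theta$ and $\epsilon=M^{-2}$, and let $|\theta_n-\theta|\le M/\sqrt n$. In both cases $t^*=\sqrt n(\theta^*-\theta_n)$ has a bounded fourth moment.

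*Step 1: the estimators.* Define

$$
A_j(\theta)=\epsilon\mathbf I_p+\kappa\mathcal I_\theta+(1-\kappa)\mathcal I_\theta[1_{E_1\cup\dots\cup E_{j-1}}],
$$

$$
Z_j(\theta')=n^{-1/2}\sum_i\{D_i-\sigma(S_{\theta'}(X_i))\}\,\dot S_{\theta'}(X_i).
$$

The sum is over the training sample and those validation observations with $S_{\theta'}(X_i)\in E_1\cup\dots\cup E_{j-1}$. We use the one-step estimator

$$
\hat\theta_j=\theta^*+n^{-1/2}A_j(\theta^*)^{-1}Z_j(\theta^*).
$$

If this step is longer than $\tau/\sqrt n$ or leaves $\Theta$, we reject it and put $\hat\theta_j=\theta^*$. For now $B$ and $\tau$ are fixed, and $A_j=A_j(\theta)$.

Let $t_n$ be a bounded deterministic sequence. The summand of $Z_j(\theta')$ is continuous in $\theta'$ in mean square, since $S_\theta$ has no atoms. So the variance of $Z_j(\theta_n+t_n/\sqrt n)-Z_j(\theta_n)$ tends to zero. By (A.6), its mean is $-(A_j-\epsilon\mathbf I_p)t_n+o(1)$.

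The variable $t^*$ is tight and has boundedly many possible values in any bounded set. It may therefore be substituted for $t_n$, which is Le Cam's discretisation argument. If no step were rejected, $e_j=\sqrt n(\hat\theta_j-\theta_n)$ would thus equal

$$
\tilde e_j+o_P(1),\qquad\text{where }\tilde e_j=A_j^{-1}\{Z_j(\theta_n)+\epsilon t^*\}.
$$

The vector $Z_j(\theta_n)$ has mean zero and limiting covariance $A_j-\epsilon\mathbf I_p$. Either $\epsilon=0$, or $t^*$ is deterministic with $\epsilon|t^*|^2\le1$. In both cases

$$
\mathbb E\,\tilde e_j\tilde e_j^T\le A_j^{-1}+o(1). \tag{A.8}
$$

Since $A_j\ge A_1>0$, Chebyshev's inequality bounds the limiting probability of rejection by $C/\tau^2$. On rejection $e_j=t^*$. By the Cauchy–Schwarz inequality, rejection contributes at most $C/\tau+o(1)$ to $\mathbb E|e_j|^2$. This constant does not depend on $j$ or $B$, nor, in case (i), on $\theta$.

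*Step 2: the regret.* Consider any deterministic sequence of values for which $t^*$ and the $e_j$ are bounded. Then $\mu(O_j)\to0$, and $n(S_{\hat\theta_j}-S_{\theta^*})^2$ is uniformly integrable by (A.6). Lemma 5 gives

$$
\Big\|\sqrt n(\hat S-S_{\theta_n})-\sum_j1\{S_\theta\in E_j\}\,e_j^T\dot S_\theta\Big\|\to0.
$$

Apply Lemma 4 along convergent subsequences. By tightness,

$$
nL_v=\tfrac12\sum_je_j^T\,\mathcal I_\theta[v1_{E_j}]\,e_j+o_P(1).
$$

Lemmas 4 and 5 also give $nL_v\le C_B(\tau^2+|t^*|^2)$, so $nL_v$ is uniformly integrable. The traces of the matrices $\mathcal I_\theta[v1_{E_j}]$ have a sum bounded independently of $B$ and $\theta$. Hence (A.8) yields

$$
\limsup_n n\,\mathbb E_{\theta_n}L_v\le Q_B(\theta)+C/\tau,\qquad
Q_B(\theta)=\tfrac12\sum_jv_j\operatorname{tr}\big(A_j^{-1}\mathcal I_\theta[1_{E_j}]\big). \tag{A.9}
$$

*Step 3: narrow bands.* Let $\gamma_B=\max_j\operatorname{tr}(A_1^{-1}\mathcal I_\theta[1_{E_j}])$. The family $\{|\dot S_\theta|^2:\theta\in\Theta\}$ is uniformly integrable, so $\gamma_B\to0$ uniformly in $\theta$.

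We have $A_{j+1}-A_j=(1-\kappa)\mathcal I_\theta[1_{E_j}]$, and $x\le(1+\gamma_B)\log(1+x)$ for $0\le x\le\gamma_B$. Therefore

$$
Q_B(\theta)\le\frac{1+\gamma_B}{2(1-\kappa)}\sum_jv_j\log\frac{\det A_{j+1}}{\det A_j}.
$$

Let $\bar v=v_j$ on $E_j$. Because the $v_j$ are non-decreasing, the last sum equals

$$
\int_0^{\sup v}\log\frac{\det(\epsilon\mathbf I_p+\mathcal I_\theta)}{\det\{\epsilon\mathbf I_p+\mathcal I_\theta-(1-\kappa)\mathcal I_\theta[1\{\bar v>\lambda\}]\}}\,d\lambda .
$$

The integrand is bounded, since $A_1>0$. As $B\to\infty$, $\bar v\to v$ pointwise. If also $\theta_B\to\theta$, uniform integrability and (A2) give

$$
\mathcal I_{\theta_B}[1\{\bar v>\lambda\}]\to\mathcal I_\theta[1\{v>\lambda\}],
$$

except at the countably many $\lambda$ for which $\{v=\lambda\}$ has positive measure.

For $0\le\mathcal K\le\mathcal I$, the ratio $\det(\epsilon\mathbf I_p+\mathcal I)/\det(\epsilon\mathbf I_p+\mathcal K)$ is non-increasing in $\epsilon$. So bounded convergence gives

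$$
\limsup_{B\to\infty}Q_B(\theta_B)\le\Gamma_\kappa(\theta). \tag{A.10}
$$

*Step 4: a single sequence.* In case (i), take $\tau=B$. By (A.9), the continuity of $Q_B$ and compactness, there is $n_B$ such that

$$
n\,\mathbb E_\theta L_v\le Q_B(\theta)+(C+1)/B
$$

for all $n\ge n_B$ and all $\theta$ at distance at least $1/B$ from the boundary of $\Theta$. Let $B$ tend to infinity with $n$, slowly enough that $n\ge n_B$. Then (A.10) proves (i).

In case (ii), we may assume that $\Gamma_0(\theta)$ is finite. For each integer $M$, (A.9) and (A.10) provide $B$, $\tau$ and $n_M$ such that

$$
\sup_{|t|\le M}n\,\mathbb E_{\theta+t/\sqrt n}L_v\le\Gamma_0(\theta)+1/M\qquad\text{for }n\ge n_M.
$$

Letting $M$ tend to infinity slowly with $n$ proves (ii). □
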